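# When Is Model Multiplicity Predictable? Concentration of Rashomon Sets and a Sharp Phase Transition Beyond Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

For ridge regression with isotropic Gaussian covariates, Nguyen et al. [2026] showed that the range of predictions of near-optimal models overtakes the conformal width at an asymptotically deterministic tolerance. We show that this determinism comes from convexity and label noise. We study least squares over any convex class with any convex penalty, and our only measure of complexity is the width of the Rashomon interval at a random test point.

Suppose that this width is $O(\sqrt{n\varepsilon})$ at every tolerance $\varepsilon$, as in the proportional regime. Suppose also that the class is uniformly bounded, and that the label law satisfies a Poincaré inequality and has density bounded below on the range of the class. Then, for every covariate distribution, with probability $1-3e^{-cnt^3}$ **every** model within tolerance $ct^3$ of the optimum has test error within $t$ of one deterministic number. Both cubic exponents are optimal.

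For unbounded classes, under the same width condition, fourth-moment bounds and a positive noise density, the conformal width and the distribution of Rashomon intervals at tolerances of order $1/n$ are asymptotically deterministic. Whenever the two mean widths cross at that scale, the phase transition is therefore sharp.

## 1 INTRODUCTION

A Rashomon set [Breiman, 2001] is built from one training sample, so every conclusion drawn from it is random. Nguyen et al. [2026] found a case in which the randomness disappears. For Gaussian ridge regression with dimension proportional to $n$, the mean Rashomon prediction interval (RPI) becomes wider than the split-conformal interval at a tolerance that concentrates. Their proof computes both widths from the Marchenko–Pastur law, and they conjecture that the transition survives under sub-Gaussian design.

For general designs and penalties there is no formula to compute. Uniform convergence is also unavailable, because training and test errors can differ by a constant. We therefore ask:

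> *When do the near-optimal models, and the intervals built from them, behave in the same way for almost every training sample?*

We prove five results. The first four use a bound on the pointwise RPI width (Definition 2).

1. For bounded classes with sufficiently noisy labels, we give an exponential concentration inequality that is uniform over the Rashomon set and holds under every covariate distribution (Theorem 3).
2. In the same setting, we bound the population diameter of the Rashomon set, so that one conformal calibration approximately serves all its members (Corollary 5).
3. We extend the concentration to unbounded classes under fourth-moment bounds, with polynomially small failure probability (Theorem 6).
4. Under those moment bounds, RPIs at tolerances of order $1/n$ have an asymptotically deterministic distribution, and a crossing at that scale is sharp (Theorem 7).
5. The cubic exponents in Theorem 3 are optimal, and neither the noise nor the width condition can be dropped (Theorem 9).

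The main idea is that noisy labels transfer in-sample information to new points. Two models with nearly equal objective values nearly agree on the training set. If two fitting rules agree at a training point for most values of its label, they must also agree there when the point is left out.

## 2 RELATED WORK

**Rashomon sets.** Ranges of a statistic over near-optimal models were studied by Fisher et al. [2019] and Coker et al. [2021], and connected to conformal prediction [Lei et al., 2018] by Nguyen et al. [2026]. The usual guarantees for all members of an empirical Rashomon set use uniform convergence [Fisher et al., 2019, Semenova et al., 2022]. Hsu et al. [2026] show, for 0–1 loss, that changing $K$ observations costs $2K/n$ in tolerance. Marx et al. [2020] distinguish ambiguity, a pointwise measure of multiplicity, from discrepancy, an aggregate one. Corollary 5 bounds the regression analogue of the second by the first.

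**Concentration for convex least squares.** The in-sample error concentrates under fixed design [Chatterjee, 2014, Bellec and Tsybakov, 2016, van de Geer and Wainwright, 2017]. Random-design results, including bounds on the diameter of the set of near-minimizers, use empirical process conditions, comparisons of empirical and population norms, or isoperimetry of the covariates [Caponnetto and Rakhlin, 2006, Saumard, 2017, Kur et al., 2023]. We assume none of these.

**High-dimensional asymptotics.** Errors of convex estimators have explicit deterministic limits under Gaussian designs [Thrampoulidis et al., 2018, Celentano et al., 2023] and designs with independent entries [Han and Shen, 2023]. Those results identify the limit. Ours do not, but they need no such structure.

**Stability.** Algorithmic stability [Bousquet and Elisseeff, 2002] lets leave-one-out methods estimate the realized test error [Amann et al., 2023, Zou et al., 2024]. This does not make that error deterministic. In the proportional regime one deletion moves a prediction by about $n^{-1/2}$, and the Efron–Stein inequality then gives only a variance of order one.

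**Techniques.** We use the entropy method [Boucheron et al., 2013], an absorption step from Bobkov and Ledoux [1997], and the passage from mean distances to tail bounds of Marton [1996]. Describing the effect of one observation by a proximal map goes back at least to El Karoui et al. [2013].

## 3 PROBLEM FORMULATION

### 3.1 SETUP AND NOTATION

The sample $S$ consists of $n$ i.i.d. copies of $(X,Y)$, where $X$ takes values in any measurable space. From now on $(X,Y)$ is a fresh pair, and $\|\cdot\|_r$ is the $L^r(P_X)$ norm. Let $\mathcal F$ be a convex class of functions, and let $\Omega:\mathcal F\to\mathbb R$ be convex and bounded below. For a finite dataset $T$, put

$$J_T(f)=\sum_{(x,y)\in T}(y-f(x))^2+\Omega(f),\qquad V(T)=\min_{f\in\mathcal F}J_T(f).$$

We assume that the minimum is attained and that all quantities below are measurable. A minimizer $\hat f_T$ is chosen by any rule that ignores the order of the data, and $\hat f=\hat f_S$. The problem may depend on $n$, but $\Omega$ stays fixed when a proof adds or removes observations.

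**Definition 1 (Rashomon Set and RPI).** Let $\mathcal R(\varepsilon)=\{f\in\mathcal F:J_S(f)\le V(S)+n\varepsilon\}$. The RPI at $x$ has endpoints $L_\varepsilon(x)=\inf_{\mathcal R(\varepsilon)}f(x)$ and $U_\varepsilon(x)=\sup_{\mathcal R(\varepsilon)}f(x)$, and width $W_\varepsilon(x)$.

**Definition 2 (Width Envelope).** An envelope is a pair $(\tau,p)$ of nonnegative integrable functions of $(S,X)$ such that, almost surely,

$$W_\varepsilon(X)\le\tau+2\sqrt{p\varepsilon}\quad\text{for all }\varepsilon>0.$$

Write $\Lambda=1+4p/n$, and let $\bar\tau,\bar p,\bar\Lambda$ denote expectations.

For ridge regression one may take $\tau=0$ and $p=X^\top\hat\Sigma^{-1}X$, where $\hat\Sigma$ is the regularized sample covariance [Nguyen et al., 2026, Theorem 3]. So $\bar p$ plays the role of a dimension, and $\bar p=O(n)$ is the proportional regime.

Each result uses one of two conditions. Neither requires the model to be well specified.

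**(B) Bounded class.** Every $f\in\mathcal F$ takes values in $[-b,b]$. For every $x$, the law of $Y$ given $X=x$ has a density that is at least $\kappa>0$ on $[-b,b]$. This law also satisfies the Poincaré inequality $\operatorname{Var}h(Y)\le\sigma^2\mathbb E h'(Y)^2$.

**(M) Bounded moments.** $Y=f^\star(X)+\xi$, where $\xi$ is independent of $X$ and has a finite fourth moment and a fixed bounded, continuous, positive density. Moreover $\mathbb Ef^\star(X)^4\le K^4$ and $\mathbb E\hat f(X)^4\le K^4$.

Gaussian or Laplace noise around a bounded regression function meets the noise requirements of both.

### 3.2 THE CENTRAL QUESTION

Call $\Phi:\mathcal F\to\mathbb R$ *1-Lipschitz* if $|\Phi(f)-\Phi(f')|\le\|f-f'\|_1$. Up to scaling, this includes the test error under a Lipschitz loss, the squared test error under (B), and the gap between the mean predictions of two groups. When the label density is bounded, it also includes the coverage of $f\pm q$.

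We ask whether $\Phi$ is close to a single deterministic value on all of $\mathcal R(\varepsilon)$. We also ask whether the following quantities concentrate:

$$\bar W_{\rm RPI}(\varepsilon;S)=\mathbb E[W_\varepsilon(X)\mid S],\qquad \bar W_{\rm CP}(S)=2q_{1-\alpha}\big(|Y-\hat f(X)|\,\big|\,S\big),$$

$$\varepsilon^\star(S)=\inf\{\varepsilon:\bar W_{\rm RPI}(\varepsilon;S)\ge\bar W_{\rm CP}(S)\}.$$

Here $\alpha\in(0,1)$ is fixed and $q_{1-\alpha}$ denotes a quantile.

## 4 CONCENTRATION OF THE RASHOMON SET

**Theorem 3 (Uniform Concentration).** *Assume (B), and put $H=\sigma^2+(4b+\sigma^2/b)/\kappa$. For every envelope, every 1-Lipschitz $\Phi$, every $\varepsilon\ge0$ and every $t>0$,*

$$\mathbb P\Big(\exists f\in\mathcal R(\varepsilon):|\Phi(f)-\mathbb E\Phi(\hat f)|\ge2\bar\tau+t\Big)\le3\exp\left\{-\frac n{10H}\left(\frac{\kappa t^3}{256\bar\Lambda^2}-\varepsilon\right)\right\}.$$

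*Proof sketch.* Let $A$ be the set of models on which $\Phi$ is too large, and let $G$ be the increase in the optimal objective caused by restricting to $A$. The restricted and unrestricted fits differ at fresh points. Label noise forces them to differ at training points too, which gives $\mathbb EG\gtrsim nt^3$.

For each observation there is also a label at which it has no effect on $G$. Thus the influence of a covariate is controlled by the influence of its label, and the entropy method bounds the lower tail of $G$. Appendix A.2 gives the proof.

**Interpretation.** If $\bar\tau=0$ and $\bar p=O(n)$, all models in $\mathcal R(\varepsilon)$ have the same test error up to $O_P((\varepsilon+1/n)^{1/3})$. The estimator need not be consistent, and its generalization gap may be of order one. The envelope enters only through its mean, yet the conclusion has an exponential tail.

An envelope can be read off from the training residuals.

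**Proposition 4 (Envelope from Residuals).** *Assume (B), and let $r$ be a training residual in a sample of size $n+1$. For all $s,\delta>0$ there is an envelope with*

$$\bar\tau\le2\delta+\mathbb P(|r|\le s)/\kappa,\qquad \bar p=b^2n/(2\delta s).$$

So, for fixed $b,\kappa,\sigma$, we have $\Phi(\hat f)-\mathbb E\Phi(\hat f)\to0$ in probability whenever $\sqrt n|r|\to\infty$ in probability. The penalty need not be strongly convex.

**Corollary 5 (One Calibration for All Models).** *Assume (B). There is $C=C(b,\kappa,\sigma)$ such that, for every envelope,*

$$\mathbb E\sup_{f\in\mathcal R(\varepsilon)}\|f-\hat f\|_1\le d_\varepsilon:=6\bar\tau+C\bar\Lambda^{2/3}(\varepsilon+1/n)^{1/6}.$$

*Suppose also that the conditional density of $Y$ is at most $\nu$, and let $\hat q$ be the split-conformal radius of $\hat f$. Then any $\tilde f\in\mathcal R(\varepsilon)$, even one chosen after seeing the calibration data, satisfies*

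$$\mathbb P(|Y-\tilde f(X)|\le\hat q)\ge1-\alpha-\nu d_\varepsilon .$$

This separates two effects of multiplicity when $\bar\tau\to0$ and $\bar p=O(n)$. An interval required to contain every near-optimal prediction can widen at $\varepsilon\asymp1/n$. The interval around any one selected model keeps its coverage asymptotically for all $\varepsilon=o(1)$.

**Theorem 6 (Unbounded Classes).** *Assume (M) and $\bar\Lambda\le\Lambda_0$. For each $t>0$ there is $c>0$, depending only on $t,K,\Lambda_0$ and the noise law, such that every 1-Lipschitz $\Phi$ satisfies*

$$\mathbb P\Big(\exists f\in\mathcal R(c):\|f\|_4\le K,\ |\Phi(f)-\mathbb E\Phi(\hat f)|\ge2\bar\tau+t\Big)\le\frac1{cn}.$$

These three results are proved in Appendices A.3 and A.4.

## 5 THE PHASE TRANSITION

The endpoints of the RPI come from different models at different test points. Its mean width is therefore not a functional of one model, and it needs a separate argument.

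**Theorem 7 (Phase Transition for Convex Regression).** *Consider a sequence of problems satisfying (M), with $K$ and the noise law fixed, and with envelopes such that $\bar\tau\to0$ and $\bar p=O(n)$. Put $w_n(c)=\mathbb EW_{c/n}(X)$. The following limits hold in probability.*

- *(i) Distribution of RPIs: fix $c>0$, and let $\varphi_n(x,L,U)\in[0,1]$ be 1-Lipschitz in each of $L$ and $U$. Then*
$$\mathbb E[\varphi_n(X,L_{c/n}(X),U_{c/n}(X))\mid S]-\mathbb E\varphi_n(X,L_{c/n}(X),U_{c/n}(X))\to0.$$
- *(ii) Widths: $\bar W_{\rm RPI}(c/n;S)-w_n(c)\to0$ uniformly for $c$ in compact subsets of $(0,\infty)$. Also $\bar W_{\rm CP}(S)-2q_n\to0$, where $q_n$ is the unconditional $(1-\alpha)$-quantile of $|Y-\hat f(X)|$.*
- *(iii) Sharpness: suppose that $\liminf_n(w_n(c_1)-2q_n)>0$ for some $c_1$. Then, for large $n$, the equation $\mathbb EW_\varepsilon(X)=2q_n$ has a unique solution $\varepsilon_n^\star=\Theta(1/n)$, and*
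$$\varepsilon^\star(S)/\varepsilon^\star_n\to1.$$

*Proof sketch.* The RPI at $x$ is determined by how the fitted value at $x$ responds to an added observation $(x,y)$. We add $m$ test points at once, using several independent sets of labels. An average over their fitted values has gradient of size $m^{-1/2}$ in the training labels. Replacing deletions by changes of label gives a variance bound that also covers the covariates. We let $n\to\infty$ and then $m\to\infty$. Appendix A.5 gives the proof.

**Corollary 8 (Penalized Linear Regression).** *Let $X\in\mathbb R^d$ with $d=O(n)$ and $\sup_{|v|=1}\mathbb E\langle X,v\rangle^4=O(1)$. Let the noise and $f^\star$ be as in (M). Fit $x\mapsto\langle\theta,x\rangle$ with penalty $n(\lambda|\theta|^2+\Omega_0(\theta))$, where $\lambda>0$ is fixed and $\Omega_0\ge0$ is any closed convex function with $\Omega_0(0)=0$.*

*Then parts (i) and (ii) of Theorem 7 hold, and (iii) holds under its crossing condition. That condition is satisfied if $\Omega_0=0$ and $\mathbb E|X|^2$ is of order $n$.*

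The corollary covers lasso, group, total variation and nuclear norm penalties added to a ridge term. The coordinates of $X$ may be dependent in any way that respects the moment bound. For fixed $\lambda>0$, it proves the persistence of the transition conjectured by Nguyen et al. [2026], with fourth moments in place of sub-Gaussian tails. We make no claim about their conjectured formula for its location.

## 6 LOWER BOUNDS

**Theorem 9 (Optimality of the Cubic Law).** *There is an absolute constant $C$ with the following property. For each $n$ and each $t\in[n^{-1/3},1/8]$, there is a problem with $b=1$, standard Gaussian labels and envelope $(0,4n)$ in which $\Phi(f)=\int f\,dP_X$ satisfies:*

- *(i) $\mathbb P(\Phi(\hat f)-\mathbb E\Phi(\hat f)\ge t)\ge e^{-Cnt^3}$.*
- *(ii) With probability at least $1/2$, some $f\in\mathcal R(Ct^3)$ has $\Phi(f)-\mathbb E\Phi(\hat f)\ge t$.*

*Moreover, a 1-Lipschitz functional of $\hat f$ can fluctuate at order one for a bounded convex class in each of two cases: (iii) Gaussian labels with no width condition; (iv) envelope $(0,4n)$ with noiseless labels.*

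The worst-case fluctuation at $\bar\tau=0$ and $\bar p=O(n)$ is thus of order $n^{-1/3}$. The exponent arises because a shift of size $t$ in the test predictions may be felt only by the fraction $t$ of labels lying near those predictions, at a cost of $t^2$ each. The constructions are in Appendix B.

## 7 CONCLUSION

In convex least squares with noisy labels, the pointwise width of the Rashomon interval controls the aggregate behavior of the Rashomon set. Under the stated width condition, bounded classes obey an optimal concentration inequality for every covariate distribution. Under fourth-moment bounds, a crossing between the Rashomon and conformal widths at scale $1/n$ occurs at a deterministic tolerance, even when no formula for it is available.

## A FULL PROOFS FOR MAIN THEOREMS

### A.1 PRELIMINARIES

The function $J_T(f)-\sum_Tf(x)^2$ is convex, and $\hat f_T$ minimizes $J_T$. Hence

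$$J_T(f)-V(T)\ge\sum_{(x,y)\in T}(f(x)-\hat f_T(x))^2\qquad(f\in\mathcal F).\tag{1}$$

So the fitted values on $T$ are unique. Adding (1) for two label vectors shows that the fitted vector is 1-Lipschitz in the labels, in Euclidean norm.

For a nonempty set $A\subseteq\mathcal F$, not necessarily convex, put $V_A(T)=\inf_AJ_T$ and $G(T)=V_A(T)-V(T)\ge0$.

**Lemma 10 (Price of a constraint).** *$G$ is locally Lipschitz in the labels, and $\sum_i(\partial_{y_i}G)^2\le4G$ almost everywhere. Under (B), $G$ is $4b$-Lipschitz in each label.*

*Proof.* The function $V_A-|y|^2$ is a finite infimum of affine functions of $y$, so it is concave and locally Lipschitz. Let $f_\ell\in A$ be a minimizing sequence at a point of differentiability. By (1), its values on $T$ are bounded, so along a subsequence they converge to a vector $v$. Then

$$V_A(y+h)\le V_A(y)+2\langle h,y-v\rangle+|h|^2,$$

which gives $\nabla V_A=2(y-v)$. The same argument gives $\nabla V=2(y-\hat v)$, where $\hat v$ is the fitted vector. Thus $\nabla G=2(\hat v-v)$, and (1) gives $|v-\hat v|^2\le G$. Under (B), $|v_i-\hat v_i|\le2b$. □

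For a dataset $T$ and a point $x$, define the costs of one more observation,

$$M(y)=V(T\cup\{(x,y)\})-V(T),\qquad M_A(y)=V_A(T\cup\{(x,y)\})-V_A(T).$$

Both are nonnegative. We have $M(\hat f_T(x))=0$, and $M_A(f_\ell(x))\to0$ along any sequence minimizing $J_T$ over $A$. The difference $g=M_A-M$ is the increment of $G$.

The function $M$ is convex, being a partial minimum of a jointly convex function. Its derivative is $M'(y)=2(y-u(y))$, where the *response curve* $u(y)$ is the fitted value at $x$ after adding $(x,y)$. This curve is 1-Lipschitz.

**Lemma 11 (Transfer to fresh points).** *Take $T=S$ and a point $x$ at which the envelope holds. Suppose that the density of $Y$ given $x$ is at least $\kappa$ on a compact interval $I$ containing $a=\hat f(x)$. Let $\tilde M\ge0$ be locally Lipschitz, and put $g=\tilde M-M$ and $\gamma^2=\mathbb E[g'(Y)^2\mid S,X=x]$. If $\tilde M(a_\ell)\to0$, then*

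$$\limsup_\ell|a_\ell-a|\,\mathbf 1\{a_\ell\in I\}\le2\tau+(16\Lambda^2\gamma^2/\kappa)^{1/3}.$$

*Proof.* Let $a'\in I$ be a limit point of the sequence, and let $\delta=|a'-a|$. Since $\tilde M(a')=M(a)=0$, the Cauchy–Schwarz inequality gives

$$M(a')\le g(a)-g(a')\le\sqrt{\delta\gamma^2/\kappa}.$$

For $f\in\mathcal F$ with excess $e=J_S(f)-V(S)$, the envelope gives $|f(x)-a|\le\tau+2\sqrt{pe/n}$. Therefore

$$\delta-\tau\le|a'-f(x)|+2\sqrt{pe/n}\le\sqrt\Lambda\,\sqrt{(a'-f(x))^2+e}.$$

Minimizing over $f$ yields $M(a')\ge(\delta-\tau)_+^2/\Lambda$. If $\delta>2\tau$, it follows that $\delta^2/(4\Lambda)\le\sqrt{\delta\gamma^2/\kappa}$, which is the claim. □

Under (B), take $I=[-b,b]$, $\tilde M=M_A$ and $a_\ell=f_\ell(x)$. Write $\bar\gamma^2=\mathbb E\gamma^2$. The reverse Fatou lemma in $X$, followed by Hölder's inequality, gives

$$\mathbb E\inf_{f\in A}\|f-\hat f\|_1\le2\bar\tau+(16\bar\Lambda^2\bar\gamma^2/\kappa)^{1/3}.\tag{2}$$

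Under either (B) or (M), Lemma 10 and the exchangeability of $S\cup\{(X,Y)\}$ give

$$(n+1)\bar\gamma^2\le4\big(\mathbb EG(S)+\mathbb Eg(Y)\big).\tag{3}$$

### A.2 PROOF OF THEOREM 3 (UNIFORM CONCENTRATION)

We first show that, under any conditional law of $Y$, a Lipschitz function $h$ with a zero in $[-b,b]$ satisfies

$$\mathbb Eh(Y)^2\le H\,\mathbb Eh'(Y)^2.\tag{4}$$

Let $\mathcal E=\mathbb Eh'^2$, and let $\bar h$ be the Lebesgue average of $h$ over $[-b,b]$. Then

$$\bar h^2\le\Big(\int_{-b}^b|h'|\Big)^2\le\frac{2b\mathcal E}\kappa,\qquad(\bar h-\mathbb Eh)^2\le\frac{\operatorname{Var}h}{2b\kappa}\le\frac{\sigma^2\mathcal E}{2b\kappa}.$$

Inserting these bounds in $\mathbb Eh^2=\operatorname{Var}h+(\mathbb Eh)^2$ proves (4). Note that $H\ge8b^2$, because $2b\kappa\le1$.

Every increment $g=M_A-M$ has a zero in $[-b,b]$. Indeed, it is nonnegative at a zero of $M$ and nonpositive at a zero of $M_A$, and both functions have zeros in that interval.

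**Lemma 12 (Lower tail).** *Under (B), $G=G(S)$ satisfies*

$$\mathbb P(G\le z)\le\exp\Big\{\frac{z-\mathbb EG/2}{10H}\Big\}.$$

*Proof.* Fix $0<s\le1/(10H)$. Let $G_i$ be the value of $G$ with observation $i$ deleted, and put $v=-s(G-G_i)$.

Entropy tensorizes over independent observations [Boucheron et al., 2013, Chapter 4]. Also $\operatorname{Ent}Z\le\mathbb E[Z\log(Z/c)-Z+c]$ for every $c>0$. Taking $c=e^{-sG_i}$ in coordinate $i$ gives

$$\operatorname{Ent}e^{-sG}\le\sum_i\mathbb E\big[e^{-sG_i}\chi(v)\big],\qquad\chi(v)=\int_0^vre^r\,dr.$$

For $v\ge0$ we have $\chi(v)\le v^2e^v/2$. For $v\le0$, integrating $re^{-r}\le2(1-e^{-r/2})e^{-r/2}$ over $[0,-v]$ gives $\chi(v)\le2(e^{v/2}-1)^2$.

Condition on everything except $Y_i$. As a function of this label, $v$ is bounded above, has a zero in $[-b,b]$, and satisfies $Hv'^2\le16Hb^2s^2\le1$. By (4),

$$\mathbb E(e^{v/2}-1)^2\le\tfrac H4\mathbb Ev'^2e^v,$$

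$$\mathbb Ev^2e^v\le H\,\mathbb Ev'^2(1+v/2)^2e^v\le2H\,\mathbb Ev'^2e^v+\tfrac12\mathbb Ev^2e^v.$$

Hence $\mathbb E\chi(v)\le\frac52H\,\mathbb Ev'^2e^v$. Summing over $i$ and applying Lemma 10 gives

$$\operatorname{Ent}e^{-sG}\le10Hs^2\,\mathbb E[Ge^{-sG}].$$

For $\psi(s)=-\log\mathbb Ee^{-sG}$, this reads $\psi\le s(1+10Hs)\psi'$. So $\psi(s)(1+10Hs)/s$ is nondecreasing, and its limit at zero is $\mathbb EG$. At $s=1/(10H)$ we obtain $\psi(s)\ge s\,\mathbb EG/2$. Markov's inequality finishes the proof. □

*Proof of Theorem 3.* Let $A=\{f:\Phi(f)\ge\mathbb E\Phi(\hat f)+2\bar\tau+t\}$, which we may assume nonempty. Since $\Phi$ is 1-Lipschitz, the left side of (2) is at least $2\bar\tau+t$. Thus $\bar\gamma^2\ge\kappa t^3/(16\bar\Lambda^2)$.

By (4), $\mathbb Eg(Y)\le\sqrt H\bar\gamma$. Then (3) gives

$$\mathbb EG\ge\frac{n\bar\gamma^2}4-\sqrt H\bar\gamma\ge\frac{n\bar\gamma^2}8-\frac{2H}n\ge\frac{n\kappa t^3}{128\bar\Lambda^2}-\frac{2H}n.$$

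If $\mathcal R(\varepsilon)$ meets $A$, then $G\le n\varepsilon$. Apply Lemma 12, repeat the argument for $-\Phi$, and use $2e^{1/(10n)}<3$. □

### A.3 PROOFS OF PROPOSITION 4 AND COROLLARY 5

*Proof of Proposition 4.* Set $\varepsilon_0=2\delta s/n$. The width is nondecreasing in the tolerance and at most $2b$, so $(W_{\varepsilon_0}(X),b^2/\varepsilon_0)$ is an envelope.

On the RPI at tolerance $\varepsilon_0$ we have $0\le M\le2\delta s$. By convexity, $|M'|\le2s$ at points of the RPI whose distance from both endpoints is at least $\delta$. Since $r=M'(Y)/2$, it follows that

$$\mathbb P(|r|\le s)\ge\kappa\,\mathbb E(W_{\varepsilon_0}(X)-2\delta)_+.\qquad\square$$

*Proof of Corollary 5.* Let $m=\lceil n\sqrt{\varepsilon+1/n}\rceil$. If $m>n/2$, the trivial bound $2b$ suffices. Otherwise let $S^\circ$ consist of the first $n-m$ observations, and let $f^\circ=\hat f_{S^\circ}$.

Add the fresh pair to both $S$ and $S^\circ$. By (1), the sum of squared differences between the two fits on their $n-m+1$ common points is at most the loss of the smaller-sample fit on the other $m$ points. By (4), that loss has mean at most $mH$.

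Apply Lemma 11 with $\tilde M$ equal to the cost of adding an observation to $S^\circ$, and $a_\ell=f^\circ(x)$. Exchangeability of the common points gives $\bar\gamma^2\le8Hm/n$. Therefore

$$\mathbb E\|\hat f-f^\circ\|_1\le2\bar\tau+C\bar\Lambda^{2/3}(m/n)^{1/3}.$$

Now condition on $S^\circ$ and regard $J_{S^\circ}$ as the penalty. This problem has $m$ observations, tolerance $n\varepsilon/m$ and envelope $(\tau,pm/n)$, so $\Lambda$ is unchanged. Apply Theorem 3 to $\Phi(f)=\|f-f^\circ\|_1$, integrate the tail, and average over $S^\circ$ using Jensen's inequality:

$$\mathbb E\sup_{\mathcal R(\varepsilon)}\|f-f^\circ\|_1\le\mathbb E\|\hat f-f^\circ\|_1+2\bar\tau+C\bar\Lambda^{2/3}\Big(\frac{n\varepsilon+1}m\Big)^{1/3}.$$

The triangle inequality and the choice of $m$ prove the first claim.

The interval $\hat f\pm\hat q$ has coverage at least $1-\alpha$ [Lei et al., 2018]. Moving its center by $\delta$ loses at most $\nu\delta$ of conditional probability. This proves the second claim. □

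### A.4 PROOF OF THEOREM 6 (UNBOUNDED CLASSES)

Let $A=\{f:\|f\|_4\le K,\ \Phi(f)\ge\mathbb E\Phi(\hat f)+2\bar\tau+t\}$, assumed nonempty. Let $f_\ell$ be a sequence minimizing $J_S$ over $A$. We have

$$0\le M(Y)\le(Y-\hat f(X))^2,\qquad0\le M_A(Y)\le\liminf_\ell(Y-f_\ell(X))^2.$$

Hence $\mathbb Eg(Y)^2\le C$. Replacing one observation changes $G(S)$ by a difference of two such increments. The Efron–Stein inequality therefore gives $\operatorname{Var}G(S)\le Cn$.

Where one of $|f^\star|,|\hat f|,|f_\ell|$ exceeds $B$, we have

$$|f_\ell-\hat f|\le2(f^{\star4}+\hat f^4+f_\ell^4)/B^3.$$

Choose $B$ with $6K^4/B^3\le t/2$. At the remaining points, Lemma 11 applies with $I=[-B,B]$ and a constant $\kappa_B>0$. As in (2),

$$2\bar\tau+t\le2\bar\tau+t/2+(16\Lambda_0^2\bar\gamma^2/\kappa_B)^{1/3}.$$

So $\bar\gamma^2$ is bounded below, and (3) gives $\mathbb EG(S)\ge c'n-C$ with $c'>0$. For large $n$, Chebyshev's inequality bounds $\mathbb P(G(S)\le c'n/2)$ by $C'/n$. Repeat for $-\Phi$, and take $c$ small enough to cover the remaining values of $n$. □

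### A.5 PROOF OF THEOREM 7 (PHASE TRANSITION)

Write $u_{S,x}$ for the response curve. Given a fresh $X$, let $Y^1,\dots,Y^k$ be conditionally independent labels.

**Lemma 13 (Concentration of response curves).** *Fix $k$. Let $h_n(x,\mathbf y,\mathbf u)\in[0,1]$ have uniformly bounded gradient and Hessian in $\mathbf u\in\mathbb R^k$. Under (M),*

$$Q(S)=\mathbb E\big[h_n\big(X,(Y^a)_{a\le k},(u_{S,X}(Y^a))_{a\le k}\big)\mid S\big]$$

*has variance tending to zero.*

*Proof.* Constants may depend on $k$, on the constants in (M) and on the derivative bounds. They do not depend on $n$, or on the parameters $m$ and $B$ introduced below, unless a subscript says so.

**Step 1: deletion.** In an i.i.d. sample $T$ of size $n+1$, let $z_j=\hat f_{T\setminus j}(X_j)$. Changing $Y_j$ to $z_j$ makes $\hat f_{T\setminus j}$ a minimizer. Deletion therefore gives the same fitted values as this change of label.

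Put $\Delta_{ij}=\hat f_T(X_i)-\hat f_{T\setminus j}(X_i)$. Then $\sum_i\Delta_{ij}^2\le(Y_j-z_j)^2$. Call $j$ *bad* in $T$ if $\max(|Y_j|,|z_j|,|f^\star(X_j)|)>B$. This event is symmetric in the other observations. So, for $i\ne j$, condition (M) gives

$$\mathbb E\Delta_{ij}^2\le\frac Cn,\qquad\mathbb E\big[\Delta_{ij}^2\mathbf 1\{j\text{ bad}\}\big]\le\frac C{nB^2}.\tag{5}$$

**Step 2: a batch of test points.** Draw $m$ independent copies $(X'_l,(Y'^a_l)_a)$ of $(X,(Y^a)_a)$, and call this collection $\mathcal T$. Let $S^\circ$ be the first $n-m+1$ observations of $S$. Each dataset

$$T^a=S^\circ\cup\{(X'_l,Y'^a_l):l\le m\}$$

is an i.i.d. sample of size $n+1$. Let $F^a\in\mathbb R^m$ be its vector of fitted values at the new points, and define

$$\Psi(F)=\frac1m\sum_{l\le m}h_n\big(X'_l,(Y'^a_l)_a,(F^a_l)_a\big).$$

Then $|\nabla\Psi|\le C/\sqrt m$ and $\|\nabla^2\Psi\|_{\rm op}\le C/m$.

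One passes from $T^a$ to $S\cup\{(X'_l,Y'^a_l)\}$ by $m-1$ replacements. By (5), $F^a_l$ is within $Cm/\sqrt n$ of $u_{S,X'_l}(Y'^a_l)$ in root mean square. After this substitution, $\Psi$ is an average of $m$ terms that are i.i.d. given $S$, with mean $Q(S)$. Since $Q(S)$ is independent of $\mathcal T$,

$$\sqrt{\operatorname{Var}Q}\le m^{-1/2}+Cm/\sqrt n+\sqrt{\mathbb E\operatorname{Var}(\Psi\mid\mathcal T)}.\tag{6}$$

**Step 3: the conditional variance.** Let $F^{-j}$ be obtained by deleting $j\in S^\circ$ from every $T^a$. The Efron–Stein inequality gives

$$\mathbb E\operatorname{Var}(\Psi\mid\mathcal T)\le\sum_{j\in S^\circ}\mathbb E\big(\Psi(F)-\Psi(F^{-j})\big)^2.$$

Let $F^{*j}$ be obtained by deleting $j$ only from those $T^a$ in which it is not bad. By (5) and the gradient bound,

$$\sum_j\mathbb E\big(\Psi(F^{*j})-\Psi(F^{-j})\big)^2\le C/B^2.$$

If $F^{*j}\ne F$, then $|Y_j|\le B$ and $|f^\star(X_j)|\le B$. Write $F(y)$ for the fitted values when label $j$ is set to $y$. By Step 1, each block of $F$ and of $F^{*j}$ equals $F^a(y)$ for some $y\in[-B,B]$. So the segment joining $F$ to $F^{*j}$ lies within $2B\sqrt k$ of $F(y)$, for every $y\in[-B,B]$.

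Apply the mean value theorem on this segment, write each block difference as an integral in $y$, and use the Hessian bound:

$$|\Psi(F)-\Psi(F^{*j})|\le\sum_a\int_{-B}^B\Big(\big|\langle\nabla_a\Psi(F(y)),\partial_jF^a(y)\rangle\big|+\frac{CB}m|\partial_jF^a(y)|\Big)dy.$$

When $|f^\star(X_j)|\le B$, the conditional density of $Y_j$ is bounded below on $[-B,B]$. Squaring and taking expectations therefore gives

$$\mathbb E\big(\Psi(F)-\Psi(F^{*j})\big)^2\le C_B\sum_a\mathbb E\Big[\langle\nabla_a\Psi(F),\partial_jF^a\rangle^2+\frac{|\partial_jF^a|^2}{m^2}\Big].$$

The Jacobian of $F^a$ in the labels has $m$ rows and operator norm at most one. Summed over $j$, the first term in brackets is at most $|\nabla_a\Psi|^2\le C/m$, and the second is at most $1/m$. Thus

$$\mathbb E\operatorname{Var}(\Psi\mid\mathcal T)\le C/B^2+C_B/m.$$

In (6), let $n\to\infty$, then $m\to\infty$, then $B\to\infty$. □

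Fix $c,B>0$. Let $\mathcal K$ be the set of triples $(u,L,U)$ formed by a response curve and its RPI at tolerance $c/n$, over all problems and sample sizes for which $[L,U]\subseteq[-B,B]$.

**Lemma 14 (The curve determines the interval).** *For each $\delta>0$ there are $B',\eta>0$ with the following property. If two triples in $\mathcal K$ satisfy $|u-\tilde u|\le\eta$ on $[-B',B']$, then their corresponding endpoints differ by at most $\delta$.*

*Proof.* Put $c'=c(1+\delta/(4B))$ and $B'=B+c'/\delta$, and take $\eta<(c'-c)/(4B')$. The function $M-\tilde M$ has a zero in $[-B,B]$ and derivative $2(\tilde u-u)$. Hence $|M-\tilde M|<c'-c$ on $[-B',B']$.

Suppose that $v:=\tilde U>U+\delta$. Since $\tilde M(y)\le c+(y-v)^2$, we have

$$M(y)-(y-v)^2<c'\qquad(|y|\le B').\tag{7}$$

Let $D(z)=\inf\{J_S(f)-V(S):f(x)=z\}$ in the first problem. This function is convex, vanishes at $a=\hat f(x)$, and is at least $c$ to the right of $U$. As $U-a\le2B$, convexity gives $D(z)\ge c'$ for $z\ge U+\delta/2$.

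Now $M(y)=D(u(y))+(y-u(y))^2$ and $u(a)=a<v$. If $u(y)=v$ for some $y\in[a,B']$, then (7) fails at that $y$. Otherwise $z=u(B')<v$, and

$$M(B')-(B'-v)^2\ge D(z)+2(B'-B)(v-z).$$

If $z\ge U+\delta/2$, the first term on the right is at least $c'$. If not, the second is. Either case contradicts (7). The other three endpoint comparisons follow by symmetry. □

*Proof of (i).* The RPI endpoints are tight, by (M) and the envelope. So for large $B$ the observed triple lies in $\mathcal K$ with probability at least $1-\delta$. Take $B',\eta$ from Lemma 14. The noise density is positive and $f^\star(X)$ is tight. So, for a large fixed $k$, the labels $Y^1,\dots,Y^k$ form an $\eta/4$-net of $[-B',B']$ with probability at least $1-\delta$. Define

$$h_n(x,\mathbf y,\mathbf u)=1\wedge\inf_{(\tilde u,\tilde L,\tilde U)\in\mathcal K}\Big\{\varphi_n(x,\tilde L,\tilde U)+\frac2\eta\max_a|u^a-\tilde u(y^a)|\Big\}.$$

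On the two events above, the observed triple is a competitor in the infimum. Any competitor whose second term is less than one has a curve within $\eta$ of the observed curve on $[-B',B']$. Lemma 14 then shows that $h_n$ is within $2\delta$ of $\varphi_n$.

The function $h_n$ is Lipschitz in $\mathbf u$, uniformly in $n$. Mollifying it changes it by at most $\delta$ and gives the derivative bounds of Lemma 13. Apply that lemma and let $\delta\to0$.

*Proof of (ii).* The envelope makes $W_{c/n}(X)$ uniformly integrable. Applying (i) to truncations of $U-L$ gives convergence for each fixed $c$. Convexity of $J_S$ makes $W_\varepsilon$ concave and nondecreasing in $\varepsilon$. The functions $w_n$ are therefore equicontinuous on compact subsets of $(0,\infty)$, and monotonicity upgrades the convergence to uniform convergence.

For the conformal width, put $\Phi_q(f)=\mathbb P(|Y-f(X)|\le q)$. This functional is Lipschitz, uniformly in $q$. Apply Theorem 6 with a large constant $K'$ in place of $K$, and use $\mathbb P(\|\hat f\|_4>K')\le(K/K')^4$. This gives $\Phi_q(\hat f)-\mathbb E\Phi_q(\hat f)\to0$ in probability along any deterministic sequence of radii $q$.

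The radii $q_n$ are bounded by (M). On bounded sets, $q\mapsto\mathbb E\Phi_q(\hat f)$ has slope bounded below, by tightness and positivity of the noise density. Evaluating at $q_n\pm\delta$ shows that the conditional quantile is within $\delta$ of $q_n$ with probability tending to one.

*Proof of (iii).* The bounded noise density keeps $q_n$ away from zero. Also $w_n(c)\le\bar\tau+2\sqrt{c\bar p/n}$. So $w_n(c_0)<2q_n$ for some fixed $c_0>0$ and all large $n$. By concavity there is a unique $c_n$ with $w_n(c_n)=2q_n$, and it lies in $[c_0,c_1]$.

The chord from $c_n$ to $c_1$ has slope bounded below. For fixed $\delta\in(0,1)$, concavity and monotonicity therefore keep $w_n((1-\delta)c_n)$ a positive distance below $2q_n$. They likewise keep $w_n((1+\delta)c_n)$ a positive distance above it. By (ii), $n\varepsilon^\star(S)$ lies between $(1-\delta)c_n$ and $(1+\delta)c_n$ with probability tending to one. □

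### A.6 PROOF OF COROLLARY 8

Strong convexity gives $J_S(\theta)-V(S)\ge n\lambda|\theta-\hat\theta|^2$. So $(0,|X|^2/\lambda)$ is an envelope, with $\bar p=O(n)$. Comparison with $\theta=0$ gives $\lambda|\hat\theta|^2\le n^{-1}\sum_iY_i^2$. Hence $\mathbb E\hat f(X)^4\le C\,\mathbb E|\hat\theta|^4=O(1)$, and (M) holds.

For ridge regression, let $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top+\lambda I$. Then

$$W_{c/n}(X)^2=\frac{4c}nX^\top\hat\Sigma^{-1}X\ge\frac{4c}n\cdot\frac{|X|^4}{X^\top\hat\Sigma X}.$$

The moment bound gives $\mathbb EX^\top\hat\Sigma X=O(n)$ and $\mathbb E|X|^4=O(n^2)$. By the Paley–Zygmund inequality, $|X|^2$ is at least a constant multiple of $n$ with probability bounded below. Together with Markov's inequality for the denominator, this gives $w_n(c)\ge c'\sqrt c$ for some $c'>0$. The crossing condition holds for large $c_1$. □

## B PROOF OF THEOREM 9 (LOWER BOUNDS)

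**Construction.** Set $\delta=4t\le1/2$. With probability $1/2$, let $X$ equal a special point $*$. Otherwise let it be uniform on $[0,1]$. Let $Y\sim\mathcal N(0,1)$ be independent of $X$.

A model has a parameter $\theta\in[-\delta,\delta]$ and takes values in $[-1,1]$. It satisfies $f(*)=\sqrt\delta\,\theta$, and $f(x)=\theta$ for all but finitely many $x\in[0,1]$. Its penalty is

$$\Omega(f)=\theta^2+\sum_{x\in[0,1]}\omega(f(x),\theta),\qquad\omega(a,\theta)=\max\{(a-\theta)^2/3,\ a^2-\delta^2\}.$$

The class and the penalty are convex, and $\omega(\theta,\theta)=0$. Here $\Phi(f)=\theta(1+\sqrt\delta)/2$.

Let $Q(\theta)$ be the minimum of $J_S$ at a given $\theta$. Since $Q(\theta)-\theta^2$ is convex, the minimizer $\hat\theta$ is unique. Symmetry then gives $\mathbb E\Phi(\hat f)=0$. At an unobserved $x\in[0,1]$,

$$J_S(f)-V(S)\ge(\theta-\hat\theta)^2+(f(x)-\theta)^2/3\ge(f(x)-\hat f(x))^2/4.\tag{8}$$

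The final bound also holds at $*$. So $(0,4n)$ is an envelope.

**Parts (i) and (ii).** For $|a|\ge2\delta$ we have $\omega(a,\theta)=a^2-\delta^2$. An observation in $[0,1]$ with $|Y_i|\ge4\delta$ is therefore fitted by $Y_i/2$, clipped to $[-1,1]$, at a cost independent of $\theta$. Each other observation in $[0,1]$ costs between $0$ and $25\delta^2$.

The number $N$ of these other observations has mean at most $1.6n\delta$. So $N\le7n\delta$ with probability at least $3/4$. On that event,

$$Q(\theta)=\text{const}-2\sqrt\delta\,\theta Z+\rho(\theta),\qquad0\le\rho\le\delta^2+n\delta^3+25\delta^2N\le177n\delta^3,$$

where $Z$ is the sum of the labels at $*$.

If $Z>177n\delta^{3/2}$, then $Q(\theta)>Q(\delta)$ for every $\theta\le\delta/2$, and so $\Phi(\hat f)\ge t$. With probability at least $1/4$, both $N\le7n\delta$ and at least $n/2$ observations are at $*$. Given the covariates and the other labels, $Z$ is then a centered Gaussian with variance at least $n/2$. The Gaussian tail bound and $nt^3\ge1$ prove (i).

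With probability at least $1/2$, both $N\le7n\delta$ and $|Z|\le2\sqrt n$. Then $Q(\delta)-\min Q\le185n\delta^3$. The best model with $\theta=\delta$ proves (ii).

**Part (iii).** In the same construction, take $\theta\in[-1,1]$, $f(*)=\theta/\sqrt n$ and $\omega=0$. Then $\hat\theta$ converges in law to a $\mathcal N(0,2/9)$ variable clipped to $[-1,1]$. Since $\Phi(\hat f)=\hat\theta/2+o(1)$, it fluctuates at order one.

**Part (iv).** Let $Y=1$, and let $X$ be uniform on $[-1,1]$. A model takes values in $[-1,1]$ and equals $\theta\operatorname{sign}x$ outside a finite set, with $|\theta|\le1/2$. Use the penalty

$$\Omega(f)=\theta^2+\tfrac12\sum_x|f(x)-\theta\operatorname{sign}x|.$$

Because $|z|/2\ge z^2/3$ for $|z|\le3/2$, the argument for (8) again gives the envelope $(0,4n)$. Every observation is fitted by $3/4$, so

$$Q(\theta)=\text{const}+\theta^2-\frac\theta2\sum_i\operatorname{sign}X_i.$$

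Thus $\hat\theta$ equals each of $\pm1/2$ with probability tending to $1/2$. It is the value at $\hat f$ of the 1-Lipschitz functional $f\mapsto\int f(x)\operatorname{sign}x\,dP_X$. □

## C OPEN RESEARCH DIRECTIONS

- Theorem 3 gives vanishing fluctuations when $\bar\tau\to0$ and $\bar p=o(n^{3/2})$. Theorem 9 proves optimality only for $\bar p\asymp n$, so the best dependence on $\bar p$ is open.
- The diameter bound in Corollary 5 has exponent $1/6$, while Theorem 9 rules out only exponents above $1/3$.
- Theorem 7 gives no rate and concerns tolerances of order $1/n$. Rates, other scales, and losses other than squared error remain to be treated.
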